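# Sharp Dependence of K-Mappings on Their Parameters: Lipschitzian Demicontractions, Proximal Mappings, and Projections in a Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suwannaut proved that the K-mapping generated by $N$ Lipschitzian demicontractions with a common fixed point depends continuously on its parameters, with an estimate that is exponential in $N$. We find the optimal estimate, up to constants independent of $N$, for Lipschitz constants $L_i\ge1$ and parameters in a compact part of the admissible interval. For projections and proximal mappings we obtain bounds independent of $N$, with the best constants. We then study when a change of parameters preserves strong convergence of all orbits. Under the same compactness restriction, it always does for sequences of proximal mappings. For sequences of nonexpansive mappings, it does exactly when the change is square summable. For the iterates of one K-mapping of nonexpansive mappings, it does exactly when the two parameter vectors are proportional.

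## 1. Introduction

Throughout, $\mathscr H$ is a real Hilbert space, all mappings are defined on the whole of $\mathscr H$, and $F(S)$ is the fixed point set of $S$.

**Definition 1.** A mapping $S:\mathscr H\to\mathscr H$ is called

(i) a *$\kappa$-demicontraction* [2], where $\kappa\in[0,1)$, if $F(S)\neq\emptyset$ and
$$\|Sx-p\|^2\le\|x-p\|^2+\kappa\|x-Sx\|^2\qquad(x\in\mathscr H,\ p\in F(S));$$

(ii) *proximal* if $S=(I+\partial f)^{-1}$ for a proper lower semicontinuous convex function $f$.

Projections onto closed convex sets are proximal, proximal mappings are nonexpansive, and nonexpansive mappings with a fixed point are $0$-demicontractions.

In 2009, Kangtunyakarn and Suantai [3] associated with $S_1,\dots,S_N$ and $\rho=(\rho_1,\dots,\rho_N)$ the *K-mapping*
$$K_\rho=\big((1-\rho_N)I+\rho_NS_N\big)\circ\cdots\circ\big((1-\rho_1)I+\rho_1S_1\big).$$
Compositions of demicontractions were also studied by Cegielski [4].

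In 2024, Suwannaut [1] used K-mappings of $L_i$-Lipschitzian demicontractions, with varying parameters, in a subgradient extragradient method. The variation is controlled by [1, Lemma 9], whose proof bounds $\|K_\rho x-K_\sigma x\|$ by a weighted sum of the numbers
$$\delta_i=|\rho_i-\sigma_i|.$$
The first weight contains the factor $\prod_{j\ge2}(L_j+1)$. The following quantity measures how far that lemma can be improved.

**Definition 2.** For a class of families $(S_1,\dots,S_N)$, let $\Delta(\rho,\sigma)$ be the supremum of $\|K_\rho x-K_\sigma x\|$ over all Hilbert spaces, all families in the class, and all $x$ within distance $1$ of a common fixed point.

A related question is whether the parameters affect strong convergence. Genel and Lindenstrauss [5] showed that averaged iterates of a nonexpansive mapping need not converge strongly. Hundal [6] showed the same for alternating projections. Kopecká and Müller [7], building on work of Paszkiewicz, did so for products of projections onto three subspaces. Counterexamples for other methods appear in [8, 9]. In the positive direction, Passty [10] and Güler [11] compared iterations of one operator with its semigroup. Butnariu, Reich, and Zaslavski [12] showed that convergence of all orbits survives summable errors. Our sufficiency proofs use this idea of following one sequence by an orbit of another system.

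The table summarizes Theorems 8, 9, and 11. A common fixed point is assumed, and the parameters lie in a fixed compact subinterval of $(0,1-\kappa)$, or of $(0,2)$ in the first two rows. The last column concerns infinite sequences of mappings.

| Class | Size of $\Delta(\rho,\sigma)$ | Convergence passes from $\rho$ to $\sigma$ |
|---|---|---|
| Projections | of order $\max_i\delta_i$ | always |
| Proximal mappings | $O(\max_i\delta_i^{1/2})$, exponent optimal | always |
| Nonexpansive mappings | of order $\min\{1,(\sum\delta_i^2)^{1/2}\}$ | iff $\sum\delta_i^2<\infty$ |
| $L$-Lipschitzian demicontractions, $L>1$ | as in the row above, with exponential weights | exact criteria if $\sup\rho_i<\frac1{1+L}$ or $\inf\rho_i>\frac1{1+L}$ |

Theorems 13 and 14 treat the iterates of a single K-mapping. In particular, we construct two firmly nonexpansive mappings for which $K_\rho^nx$, with $\rho\in(0,1)^2$, converges strongly for every $x$ if and only if $\rho_1\le\rho_2$. We know of no earlier lower bounds for $\Delta$ or necessary and sufficient conditions of these kinds.

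## 2. Preliminaries

Standard facts on monotone operators are taken from [13]. We always translate a common fixed point to the origin. A *$\rho$-orbit* is a sequence $(x_i)_{i\ge n}$, with arbitrary starting index and starting point, such that
$$x_i=x_{i-1}-\rho_id_i,\qquad d_i=(I-S_i)x_{i-1}.$$
For a $\sigma$-orbit we write $y_i$ and $d_i'$.

**Lemma 3** (cf. [1, 2]). *If $S$ is a $\kappa$-demicontraction, $S0=0$, $d=x-Sx$, and $r>0$, then*
$$\|x-rd\|^2\le\|x\|^2-r(1-\kappa-r)\|d\|^2.$$

*Proof.* Expand the square and use $2\langle d,x\rangle\ge(1-\kappa)\|d\|^2$. □

**Lemma 4.** *Let $S=(I+\partial f)^{-1}$ with $\min f=f(0)=0$. Let $r,s\in(0,2)$ and $t\in(0,1]$. Put*
$$d=x-Sx,\quad d'=y-Sy,\quad x_+=x-rd,\quad y_+=y-sd',$$
$$\varphi=f(Sx),\quad\psi=f(Sy),\quad\alpha=\langle d,Sx\rangle,\quad\beta=\langle d',Sy\rangle.$$
*Then $0\le\varphi\le\alpha$, $0\le\psi\le\beta$, and*
$$\|x\|^2-\|x_+\|^2=r(2-r)\|d\|^2+2r\alpha,\qquad \|y\|^2-\|y_+\|^2=s(2-s)\|d'\|^2+2s\beta,\tag{1}$$
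$$\|x_+-ty_+\|^2-\|x-ty\|^2\le E(d,td')-2(r-ts)\varphi+2t(r-s)\psi+2ts(1-t)\beta,\tag{2}$$
*where*
$$E(d,b)=2(r+s-rs)\langle d,b\rangle-r(2-r)\|d\|^2-s(2-s)\|b\|^2.$$

*Proof.* The subgradient inequality with test point $0$ gives $\varphi\le\alpha$ and $\psi\le\beta$. Write $x=Sx+d$ and $x_+=Sx+(1-r)d$, and do the same for $y$. Expansion gives (1) and shows that the left side of (2) equals
$$E(d,td')-2r\langle d,Sx-tSy\rangle+2ts\langle d',Sx-tSy\rangle.$$
Since $f(tSy)\le t\psi$, the first inner product is at least $\varphi-t\psi$. The second is at most $\varphi-\psi+(1-t)\beta$. □

**Lemma 5.** *Let $S_1,\dots,S_N$ be nonexpansive and $\rho\in(0,1)^N$. There is $C=C(\rho)$ such that, for all $x,z,z_1,\dots,z_N$ and $w_i=z_i-S_iz_i$,*
$$\Big\|K_\rho x-z+\sum_i\rho_iw_i\Big\|^2\le\|x-z\|^2+C\sum_i\big(\|w_i\|^2+\|z_i-z\|^2\big).$$

*Proof.* Put $x_0=x$, $u_i=z-\sum_{j\le i}\rho_jw_j$, and $g_i=d_i-w_i$. Nonexpansiveness gives $2\langle g_i,x_{i-1}-z_i\rangle\ge\|g_i\|^2$. Hence
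$$\begin{aligned}\|x_i-u_i\|^2-\|x_{i-1}-u_{i-1}\|^2&\le-\rho_i(1-\rho_i)\|g_i\|^2+2\rho_i\|g_i\|\|z_i-u_{i-1}\|\\&\le\frac{\rho_i}{1-\rho_i}\|z_i-u_{i-1}\|^2.\end{aligned}$$
Sum over $i$. □

Most of our examples are in the plane $\mathbb C$. For $L\ge1$, call $S:\mathbb C\to\mathbb C$ *$L$-admissible* if it is positively homogeneous, is $L$-Lipschitzian, and satisfies $|Sz|\le|z|$. For $0<\varepsilon<1$, the only fixed point of $(1-\varepsilon)S$ is then $0$. Thus $(1-\varepsilon)S$ is an $L$-Lipschitzian $\kappa$-demicontraction for every $\kappa$.

**Lemma 6.** *(i) If $h$ is Lipschitzian and $2\pi$-periodic, with $-(L+1)\le h'\le L-1$ almost everywhere, then $te^{\mathbf i\omega}\mapsto te^{\mathbf i(\omega+h(\omega))}$ is $L$-admissible.*

*(ii) For $r\in[0,1]$ and $|\theta|\le1$, write $1-r+re^{\mathbf i\theta}=g\,e^{\mathbf ia_r(\theta)}$, with $g>0$ and $a_r(\theta)$ between $0$ and $\theta$. Then $a_r$ is odd, and*
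$$1-\frac{\theta^2}4\le g^2\le1,\qquad \frac{\partial a_r}{\partial r}=\frac{\sin\theta}{g^2},\qquad \frac{\partial a_r}{\partial\theta}=\frac{r(r+(1-r)\cos\theta)}{g^2}=r\big(1+O(\theta^2)\big).$$

*Proof.* In orthonormal polar frames, the derivative in (i) is $\operatorname{diag}(1,1+h')$. For (ii), use $g^2=1-2r(1-r)(1-\cos\theta)$ and differentiate $\operatorname{Im}\log(1-r+re^{\mathbf i\theta})$. □

**Lemma 7.** *Let $\rho_i,\sigma_i\in[\mu,1]$ for all $i\ge1$, where $\mu>0$. Suppose there is $c<1$ with the following property. For all $n$ and $\varepsilon>0$, there is a block of $L$-admissible mappings $S_{n+1},\dots,S_m$ such that every $\rho$-orbit satisfies $|x_m|\le c|x_n|$, while the $\sigma$-orbit with $y_n=1$ satisfies $|y_m|>1-\varepsilon$.*

*Then there is a sequence of $L$-Lipschitzian $0$-demicontractions of $\mathbb C$, all fixing $0$, for which every $\rho$-orbit tends to $0$ and some $\sigma$-orbit diverges.*

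*Proof.* Append to such a block $l$ rotations through a common angle $O(1/l)$, chosen so that they turn the $\sigma$-orbit through $\pi$. By Lemma 6, they multiply its modulus by $1-O(1/l)$. Take $l$ large, and multiply all mappings of the block by a number slightly smaller than $1$. By homogeneity and compactness of the unit circle, the new block has three properties:

- It multiplies the modulus of every $\rho$-orbit by at most $(1+c)/2$.
- It multiplies the modulus of the $\sigma$-orbit by more than $1-2\varepsilon$.
- It contains two points of the $\sigma$-orbit at an obtuse angle.

Concatenate such blocks with $\varepsilon=4^{-k}$, $k\ge1$, conjugating each by the rotation that takes $1$ to the current direction of the $\sigma$-orbit. That orbit stays away from $0$ and is not a Cauchy sequence. □

## 3. Sharp Continuity Theorems

**Theorem 8.** *Let $\mu>0$, $L_i\ge1$, and $\rho_i,\sigma_i\in[\mu,1-\kappa-\mu]$ for $i=1,\dots,N$. Put*
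$$m_i=\min\{\rho_i,\sigma_i\},\quad\lambda_i=1+m_i(L_i-1),\quad\Lambda_i=\prod_{j>i}\lambda_j,\quad W=\Big(\sum_i\delta_i^2\Lambda_i^2\Big)^{1/2}.$$
*For the class of families in which $S_i$ is an $L_i$-Lipschitzian $\kappa$-demicontraction,*
$$\frac\mu6\min\{1,W\}\le\Delta(\rho,\sigma)\le\min\Big\{2,\frac{\sqrt2}{\mu}W\Big\}.$$
*The lower bound holds already in the plane.*

*Proof.* *Upper bound.* Let $x_0=y_0$ have norm at most $1$. By Lemma 3, both orbits stay in the unit ball and $\sum_i(\|d_i\|^2+\|d_i'\|^2)\le2/\mu^2$. Moreover,
$$x_i-y_i=(1-m_i)(x_{i-1}-y_{i-1})+m_i(S_ix_{i-1}-S_iy_{i-1})-(\rho_i-m_i)d_i+(\sigma_i-m_i)d_i'.$$
Thus
$$\|x_i-y_i\|\le\lambda_i\|x_{i-1}-y_{i-1}\|+\delta_i\max\{\|d_i\|,\|d_i'\|\}.$$
Iterate and apply the Cauchy–Schwarz inequality.

*Lower bound.* Assume $W>0$, and set
$$b=\frac\mu4\min\{1,W^{-1}\},\qquad\theta_i=\frac{b\delta_i\Lambda_i}{W},\qquad u_0=0,\qquad u_i=\lambda_iu_{i-1}+\delta_i\theta_i.$$
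Then $\sum\theta_i^2=b^2$ and $\sum\delta_i\theta_i\le u_N=bW$.

Start from $x_0=y_0=1\in\mathbb C$ and let $\omega_i=\arg(x_i/y_i)$. We construct $S_i$ inductively, keeping $\omega_i\in[0,1)$. Put
$$\eta_i=(L_i-1)\min\{\omega_{i-1},u_{i-1}\},\qquad t_i=\theta_i+\eta_i.$$
Since $\mu\eta_i\le u_i-u_{i-1}$, we have $\sum\eta_i\le1/4$, and hence $\sum t_i^2\le1/4$.

If $\rho_i\ge\sigma_i$, let $S_i$ rotate $x_{i-1}$ through $t_i$ and $y_{i-1}$ through $\theta_i$. Otherwise, let it rotate them through $-\theta_i$ and $-t_i$, respectively. The two angles differ by $\eta_i\le(L_i-1)\omega_{i-1}$, so they extend to an $(L_i-1)$-Lipschitzian function $h$ on the circle. Lemma 6(i) gives an $L_i$-admissible mapping $S_i$.

In both cases, $\omega_i-\omega_{i-1}=a_{m_i+\delta_i}(t_i)-a_{m_i}(\theta_i)$. Lemma 6(ii) and the inequality $\sin t_i\ge\theta_i\cos t_i$ give
$$(\delta_i\theta_i+m_i\eta_i)\cos t_i\le\omega_i-\omega_{i-1}\le\tfrac{16}{15}(\delta_i\theta_i+\eta_i).$$
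The right inequality keeps $\omega_i$ below $1$. The left one gives, by induction,
$$\omega_i\ge u_i\prod_{j\le i}\cos t_j\ge\tfrac78u_i.$$
Also, $|x_N|^2\ge\prod(1-t_i^2/4)\ge15/16$. Therefore
$$|x_N-y_N|\ge|x_N|\sin\omega_N\ge\frac{\sqrt{15}}4\cdot\frac56\cdot\frac78\,bW>\frac\mu6\min\{1,W\}.$$
Finally, replace each $S_i$ by $(1-\varepsilon)S_i$ with $\varepsilon$ small. □

Thus, for parameters differing by $\delta$ in each coordinate, the correct order is $\min\{1,\delta\sqrt N\}$ when all $L_i=1$. Exponential amplification is unavoidable when all $L_i=L>1$. For proximal mappings, the dependence on $N$ disappears.

For $r,s\in(0,2)$ and $t\ge1$, define
$$c(r,s)=\frac{r+s-rs}{\sqrt{rs(2-r)(2-s)}},\qquad k(r,s)=\max\Big\{\frac rs,\frac sr\Big\},\qquad\Phi(t)=2\sqrt{\frac{t-1}{t+1}}.$$
We have $c(r,s)\ge1$, with equality only for $r=s$, because
$$(r+s-rs)^2-rs(2-r)(2-s)=(r-s)^2.\tag{3}$$

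**Theorem 9.** *Let $\rho,\sigma\in(0,2)^N$. For projections onto closed convex sets,*
$$\max_i\delta_i\le\Delta(\rho,\sigma)\le\max_i\Phi(c(\rho_i,\sigma_i))=\max_i\frac{4\delta_i}{\big(\sqrt{\rho_i(2-\sigma_i)}+\sqrt{\sigma_i(2-\rho_i)}\big)^2}.\tag{4}$$
*For proximal mappings,*
$$\Delta(\rho,\sigma)\le\max_i\max\Big\{\Phi(c(\rho_i,\sigma_i)),\ 2\sqrt{\frac{\delta_i}{\rho_i+\sigma_i}}\Big\}.\tag{5}$$
*Both upper bounds are optimal, already in the plane. For all $r\ne s$ in $(0,2)$, they equal the supremum of $\Delta$ over $N$ when $\rho=(r,s,r,\dots)$ and $\sigma=(s,r,s,\dots)$. For (4), this also holds when $\rho=(r,\dots,r)$ and $\sigma=(s,\dots,s)$.*

*Proof.* To obtain the first inequality in (4), take one mapping to be the projection onto $\{0\}$ and the others to be the identity.

*Upper bounds.* Apply Lemma 4 with $t=1$. By the arithmetic–geometric mean inequality,
$$E(d,d')\le(c(r,s)-1)\big(r(2-r)\|d\|^2+s(2-s)\|d'\|^2\big).$$
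The other terms of (2) add up to $2(s-r)(\varphi-\psi)$. This is zero for projections, and in general it is at most $(k(r,s)-1)(2r\alpha+2s\beta)$.

Let $\Gamma$ be the largest $c(\rho_i,\sigma_i)$ in the case of projections. In the proximal case, let it be the largest of all $c(\rho_i,\sigma_i)$ and $k(\rho_i,\sigma_i)$. Summing over the steps and using (1), we get
$$\|x_N-y_N\|^2\le(\Gamma-1)\big(2-\|x_N\|^2-\|y_N\|^2\big)\le(\Gamma-1)\Big(2-\frac{\|x_N-y_N\|^2}2\Big).$$
Hence $\|x_N-y_N\|\le\Phi(\Gamma)$, which gives (4) and (5).

*Optimality.* Start from a unit vector $x_0=y_0\in\mathbb R^2$. Let $S_1$ project onto a line through $0$ at a small angle $\varepsilon>0$ from $x_0$. As $r\ne s$, the vectors $x_1,y_1$ are linearly independent. Let $G_1$ be their Gram matrix, and for $\Gamma>1$ put
$$G(\tau)=G_1-\tau\begin{pmatrix}1&\Gamma\\\Gamma&1\end{pmatrix}.$$
The concave quadratic $\det G(\tau)$ is positive at $0$, so it has one positive root $\tau_*$. As $\varepsilon\to0$, the quadratic tends to $(\Gamma-1)\tau(2-(\Gamma+1)\tau)$, and $\tau_*\to2/(\Gamma+1)$. Two vectors with Gram matrix $G(\tau_*)$ have squared distance
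$$\|x_1-y_1\|^2+2(\Gamma-1)\tau_*\longrightarrow\Phi(\Gamma)^2.$$
It therefore suffices to bring the Gram matrix of the orbits arbitrarily close to $G(\tau_*)$, for $\Gamma=c(r,s)$ and for $\Gamma=k(r,s)$. Assume $r>s$. At each step, call $x$ the point that receives the parameter $r$, and call the other point $y$.

*Case 1: $\Gamma=c(r,s)$.* Put $A=\sqrt{r(2-r)}$ and $B=\sqrt{s(2-s)}$. Project onto a line through $0$ containing $Ax-By$, and let $\nu$ be its unit normal. Then $A\langle x,\nu\rangle=B\langle y,\nu\rangle$. The step decreases $\|x\|^2$, $\|y\|^2$, and $\langle x,y\rangle$ by $\zeta$, $\zeta$, and $\Gamma\zeta$, respectively, where $\zeta=A^2\langle x,\nu\rangle^2$. Thus it takes $G(\tau)$ to $G(\tau+\zeta)$. Moreover,
$$B^2\det G(\tau)=\langle x,\nu\rangle^2\|Ax-By\|^2\le4\zeta/A^2.$$
The increments $\zeta$ are summable, so the determinant tends to $0$ and $\tau\to\tau_*$.

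*Case 2: $\Gamma=r/s$.* Fix $\tau_0\in(0,\tau_*)$ and a small $h>0$. Define $d\in\mathbb R^2$ by $\langle d,x\rangle=h^{3/2}$ and $\langle d,y\rangle=h$. As long as the Gram determinant is at least $\frac12\min_{[0,\tau_0]}\det G$, we have $\|d\|=O(h)$, so both inner products exceed $\|d\|^2$. The proximal mapping of $f=\max\{0,\langle d,\cdot\rangle\}$ fixes $0$ and sends $x,y$ to $x-d,y-d$.

Up to errors $O(h^{3/2})$, the step decreases $\|x\|^2$, $\|y\|^2$, and $\langle x,y\rangle$ by $0$, $2sh$, and $rh$. At the next step the two orbits exchange roles. Two steps therefore advance $\tau$ by $2sh$, with error $O(h^{3/2})$ in the Gram matrix. Over $O(1/h)$ steps the accumulated error is $O(h^{1/2})$. For small $h$, the determinant condition thus persists by induction, and we reach $G(\tau_0)+O(h^{1/2})$. Let $h\to0$ and then $\tau_0\to\tau_*$. □

For linear subspaces, $K_\rho x$ is a bounded holomorphic function of $(1-\rho_i)_i$ on the polydisc, and the upper bound in (4) follows from the Schwarz–Pick lemma. Theorem 9 gives the same bound for arbitrary closed convex sets, where $K_\rho x$ need not even be differentiable in $\rho$.

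## 4. Strong Convergence Theorems

**Definition 10.** Let $\rho,\sigma$ be infinite parameter sequences. We say that *convergence passes from $\rho$ to $\sigma$* in a class of mappings if the following holds for every Hilbert space and every sequence $(S_i)$ in the class with a common fixed point: whenever all $\rho$-orbits converge strongly, so do all $\sigma$-orbits.

We repeatedly use one observation. Suppose that, for each $\varepsilon>0$, a sequence eventually stays within $\varepsilon$ of some convergent sequence. Then it is a Cauchy sequence.

**Theorem 11.** *Let $\mu>0$.*

*(i) For proximal mappings and $\rho_i,\sigma_i\in[\mu,2-\mu]$, convergence always passes from $\rho$ to $\sigma$.*

*(ii) For nonexpansive mappings and $\rho_i,\sigma_i\in[\mu,1-\mu]$, it passes if and only if $\sum\delta_i^2<\infty$.*

*(iii) Consider $L$-Lipschitzian $\kappa$-demicontractions with $L>1$, and let $\rho_i,\sigma_i\in[\mu,1-\kappa-\mu]$. Put $q_i=1-(1+L)\rho_i$ and $Q_i=q_1\cdots q_i$.*

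- *(a) If $\sup\rho_i<1/(1+L)$, convergence passes if and only if $\sum\delta_i^2/Q_i^2<\infty$.*
- *(b) If $\inf\rho_i>1/(1+L)$, it passes if and only if $\delta_i=0$ for all large $i$.*

*Proof.* *Sufficiency.* Suppose that all $\rho$-orbits converge, and let $(y_i)$ be a $\sigma$-orbit.

(i) We follow a scaled copy of $(y_i)$. Take $t=\mu/2$, so that $\rho_i\ge t\sigma_i$, and start a $\rho$-orbit at $x_n=ty_n$. In (2), the term containing $\varphi$ is nonpositive, and the last two terms add up to at most $8\beta$. Maximizing over $d$ and using (3), we find
$$E(d,td')\le\frac{(r-s)^2}{r(2-r)}\|d'\|^2.$$
By (1), there is $C=C(\mu)$ such that
$$\|x_m-ty_m\|^2\le C\big(\|y_n\|^2-\|y_m\|^2\big)\qquad(m\ge n).$$
Since $\|y_i\|$ is nonincreasing, the right side tends to $0$ as $n\to\infty$, uniformly in $m$. Hence $(ty_i)$ converges.

(ii) Lemma 3 gives $\sum\|d_i'\|^2<\infty$. The $\rho$-orbit with $x_n=y_n$ satisfies $\|x_m-y_m\|\le\sum_{i>n}\delta_i\|d_i'\|$, which tends to $0$ as $n\to\infty$. This is the summable-error argument of [12].

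(iii) Case (b) is immediate. In case (a), Banach's theorem shows that $T_i=(1-\rho_i)I+\rho_iS_i$ is bijective, and its inverse is $1/q_i$-Lipschitzian. Put $z_{n,m}=T_{n+1}^{-1}\cdots T_m^{-1}y_m$, with $z_{n,n}=y_n$. Then
$$\|z_{n,m}-z_{n,m-1}\|\le Q_n\,\frac{\delta_m}{Q_m}\,\|d_m'\|,$$
which is summable in $m$ by Lemma 3 and the Cauchy–Schwarz inequality. The limits $x_n=\lim_mz_{n,m}$ form a $\rho$-orbit with $\|x_n-y_n\|\to0$.

*Necessity.* Suppose the stated condition fails. We construct the blocks required by Lemma 7. Each $S_i$ is described in a frame whose positive real axis passes through $y_{i-1}$, and $\omega_i\in(-\pi,\pi]$ denotes the angle from $y_i$ to $x_i$.

(ii) First project onto the real axis. Next, on a long interval of indices, use rotations through $\theta_i=t(\rho_i-\sigma_i)$. Let $D$ be the sum of $\delta_i^2$ over this interval. It can be made arbitrarily large. For $0\le t\le1$, the rotations change the relative angle by
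$$\sum\big(a_{\rho_i}(\theta_i)-a_{\sigma_i}(\theta_i)\big)\ge tD/2.$$
Some $t\le\pi/D$ makes this change exactly $\pi/2$. Finally, project again onto the current real axis.

Each of the two projection steps multiplies the imaginary coordinate of a $\rho$-orbit by at most $1-\mu$, and the coordinates are interchanged between these steps. Thus the block multiplies its modulus by at most $1-\mu$. The projections fix the $\sigma$-orbit, and $\sum\theta_i^2\le\pi^2/D$, so the loss of modulus of that orbit is arbitrarily small.

(iii) A *damping step* uses
$$Sz=\big(1-\varepsilon_0\sin^2(\tfrac12\arg z)\big)z,\qquad\varepsilon_0=\min\{1,(L-1)/2\}.$$
This mapping is $L$-admissible, because $z\mapsto z\sin^2(\frac12\arg z)$ is $2$-Lipschitzian. The step fixes the $\sigma$-orbit, preserves $\omega$, and multiplies $|x|$ by at most $1-\mu\varepsilon_0\sin^2(\omega/2)$.

We claim that there is $w_0>0$ with the following property. From any index $n$, some finite sequence of $L$-admissible steps sends all relative angles in $[-w_0,w_0]$ into a set bounded away from $0$, with arbitrarily small loss of modulus of the $\sigma$-orbit.

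The claim suffices. Precede this sequence by one damping step, and follow it by sufficiently many damping steps. Then Lemma 7 applies with $c=1-\mu\varepsilon_0\sin^2(w_0/2)$.

To prove the claim, we prescribe $h$ on $[-w,w]$, with slopes in $[-(L+1),0]$, and extend it linearly over the complementary arc. For small $w$, its slope there lies in $[0,L-1]$, so Lemma 6(i) applies.

*Case (b).* Take $h=-a_{\rho_{n+1}}^{-1}$ on $[-w,w]$. Its slope is $-(1+O(w^2))/\rho_{n+1}$, which is allowed for a small $w$ independent of $n$. This step sends every angle in $[-w,w]$ to $0$. Use identities until an index with $\delta_i\ne0$ is reached, and there use a small nonzero rotation. This proves the claim with $w_0=w$.

*Case (a).* For $n<i\le m$, take $h(\omega)=\theta_i-(L+1)\omega$ on $[-w,w]$, where $\theta_i$ has the sign of $\rho_i-\sigma_i$. While $|\omega_{i-1}|,|\theta_i|\le w$, Lemma 6(ii) gives
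$$\omega_i=\tilde q_i\omega_{i-1}+b_i,\qquad\tilde q_i=q_i+O(\theta_i^2+\omega_{i-1}^2),\qquad\tfrac12\delta_i|\theta_i|\le b_i\le|\theta_i|,$$
where $b_i=a_{\rho_i}(\theta_i)-a_{\sigma_i}(\theta_i)$. Since $0<\inf q_i$ and $q_i\le1-2\mu$, a small $w$ ensures that $0<\tilde q_i\le1-\mu$.

Suppose $|\omega_n|\le w_0$ and $\sum\theta_i^2\le w_0^2$, with $w_0\le\mu w/2$. Induction and Young's convolution inequality give $(\sum\omega_i^2)^{1/2}\le2w_0/\mu\le w$. After decreasing $w_0$, independently of $n$ and $m$, every product of consecutive ratios $\tilde q_i/q_i$ lies in $[1/2,2]$. Therefore
$$\frac{\omega_m}{Q_m}\ge-\frac{2w_0}{Q_n}+\frac14\sum_{i=n+1}^m\frac{\delta_i|\theta_i|}{Q_i}.$$
As $\sum\delta_i^2/Q_i^2=\infty$, we can make the right side at least $1$ with $\sum\theta_i^2$ arbitrarily small. Then $Q_m\le\omega_m\le w$, which proves the claim. □

**Remark 12.** By Theorem 11(i), relaxation cannot repair a counterexample to strong convergence for products of projections onto sets with a common point. In particular, keep the sets and the order of projections from [6] or [7]. For every parameter sequence in $[\mu,2-\mu]$, some orbit, possibly starting at a later index, fails to converge strongly.

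We now return to finite families. The next example uses a path through successive basis vectors, an idea taken from [5, 6].

**Theorem 13.** *For every $a>0$, there are firmly nonexpansive mappings $S_1,S_2$ on $\ell^2$, both fixing $0$, with the following property. For $\rho\in(0,1)^2$, the sequence $K_\rho^nx$ converges strongly for every $x$ if and only if $a\rho_1\le\rho_2$.*

*Proof.* Let $(e_k)_{k\ge1}$ be the standard basis, and put $e_0=0$ and $v_k=2^{-k^2}$. Define bounded linear operators by
$$Je_k=v_ke_{k+1}-v_{k-1}e_{k-1},\qquad Me_k=v_{k-1}^2e_k.$$
The operator $J$ is skew. Let $\mathcal N$ be the normal cone operator of the nonnegative cone. Both $\mathcal N-aJ+M$ and $J$ are maximal monotone, and we take their resolvents
$$S_1=(I+\mathcal N-aJ+M)^{-1},\qquad S_2=(I+J)^{-1}.$$

*Case 1: $a\rho_1\le\rho_2$.* For a point $x$, put
$$p=S_1x,\qquad d=x-p,\qquad q=S_2(x-\rho_1d),\qquad d'=Jq.$$
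Then $p\ge0$ and $d=\nu-aJp+Mp$, where $\nu_jp_j=0$ for every $j$. Expansion as in (1) gives
$$\|x\|^2-\|K_\rho x\|^2=\rho_1(2-\rho_1)\|d\|^2+2\rho_1\langle Mp,p\rangle+\rho_2(2-\rho_2)\|d'\|^2.\tag{6}$$
Let $\Pi_k$ be the projection onto the coordinates larger than $k$. Since $\langle\Pi_kJz,z\rangle=v_kz_kz_{k+1}$, the same expansion gives
$$\begin{aligned}\|\Pi_kK_\rho x\|^2-\|\Pi_kx\|^2&\le2v_k(a\rho_1p_kp_{k+1}-\rho_2q_kq_{k+1})\\&\le2\rho_2v_k(p_kp_{k+1}-q_kq_{k+1})\\&\le4\langle Mp,p\rangle^{1/2}\|p-q\|+2\|p-q\|^2.\end{aligned}$$
Here $p-q=d'-(1-\rho_1)d$. By (6), the iterates $x^n=K_\rho^nx$ satisfy
$$\|\Pi_kx^m\|^2\le\|\Pi_kx^n\|^2+C\big(\|x^n\|^2-\|x^m\|^2\big)\qquad(m\ge n),$$
with $C$ independent of $k$. Taking first $n$ and then $k$ large shows that $\sup_m\|\Pi_kx^m\|\to0$ as $k\to\infty$. The orbit is therefore relatively compact. By (6), $d$ and $d'$ tend to $0$ along it, so any cluster point is a common fixed point. The distance to that point is nonincreasing, and the orbit converges.

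*Case 2: $\beta:=a\rho_1-\rho_2>0$.* Let $\gamma:[0,\infty)\to\ell^2$ traverse successively the arcs
$$\cos(v_ks)e_k+\sin(v_ks)e_{k+1},\qquad0\le s\le\frac{\pi}{2v_k},\quad k\ge1.$$
Its right derivative $\gamma'$ has finite total variation, since $\sum v_k<\infty$. On the $k$th arc,
$$J\gamma=\gamma'+\nu+v_{k+1}\sin(v_ks)e_{k+2},\qquad\nu=-v_{k-1}\cos(v_ks)e_{k-1}\in\mathcal N(\gamma).$$
Put $z^n=\gamma(\beta n)$. When $z=z^n$ lies on the $k$th arc, set
$$w_1=\frac\beta{\rho_1}\nu-aJz+Mz,\qquad w_2=Jz,\qquad z_i=z+w_i.$$
Then $S_iz_i=z$, $\|w_i\|=O(v_{k-1})$, and
$$z-\rho_1w_1-\rho_2w_2=z+\beta\gamma'(\beta n)+O(v_{k+1}+v_{k-1}^2).$$
The $k$th arc contains $O(1/v_k)$ of the points $z^n$, and $\sum_k(v_{k+1}+v_{k-1}^2)/v_k<\infty$. The finite variation of $\gamma'$ gives $\sum_n\|z^{n+1}-z^n-\beta\gamma'(\beta n)\|<\infty$. Lemma 5 therefore yields summable nonnegative sequences $(\xi_n)$ and $(\zeta_n)$ such that, for all $x$,
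$$\|K_\rho x-z^{n+1}\|\le\big(\|x-z^n\|^2+\xi_n\big)^{1/2}+\zeta_n.$$
By induction on $m$,
$$\|K_\rho^mz^n-z^{n+m}\|\le\Big(\sum_{j\ge n}\xi_j\Big)^{1/2}+\sum_{j\ge n}\zeta_j.$$
For large $n$, this is less than $1/4$ for every $m$. The points $z^j$ are unit vectors tending weakly to $0$, so $(K_\rho^mz^n)_m$ does not converge strongly. □

**Theorem 14.** *For $\rho,\sigma\in(0,1)^N$, the following are equivalent.*

*(i) In every Hilbert space, and for all nonexpansive $S_1,\dots,S_N$ with a common fixed point, strong convergence of $K_\rho^nx$ for all $x$ implies strong convergence of $K_\sigma^nx$ for all $x$.*

*(ii) $\sigma=t\rho$ for some $t>0$.*

*For proximal mappings, the implication in (i) holds for all $\rho,\sigma\in(0,2)^N$.*

*Proof.* Suppose that (ii) fails. Choose $i,j$ with $\sigma_i/\rho_i>\sigma_j/\rho_j$. Put the two mappings of Theorem 13, with $a=\rho_j/\rho_i$, in positions $i$ and $j$, respectively, and put the identity elsewhere. The order of these positions does not affect convergence of all orbits, because $(UV)^n=U(VU)^{n-1}V$. Since $a\rho_i=\rho_j$ and $a\sigma_i>\sigma_j$, statement (i) fails.

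Suppose that $\sigma=t\rho$ and that all $K_\rho$-orbits converge. Let $y^n=K_\sigma^ny$, and let $z_{n,i}$ be the point at which $S_i$ is evaluated in computing $y^{n+1}$. Put
$$w_{n,i}=(I-S_i)z_{n,i},\qquad\varepsilon_n=\sum_i\|w_{n,i}\|^2.$$
By Lemma 3, $\sum\varepsilon_n<\infty$.

Let $Y$ be the piecewise linear curve with $Y(n)=y^n$, and set $u^m=Y(m/t)$. Then $u^{m+1}$ is the mean, over $s\in[m/t,(m+1)/t]$, of
$$u^m-\sum_i\rho_iw_{\lfloor s\rfloor,i}.$$
Let $I_m$ be the set of $n$ for which $[n,n+1]$ meets this interval. These sets have bounded size, and each $n$ belongs to boundedly many of them. Lemma 5 and convexity of the squared norm give
$$\|K_\rho x-u^{m+1}\|^2\le\|x-u^m\|^2+C\sum_{n\in I_m}\varepsilon_n.$$
The errors are summable in $m$. Hence $\sup_l\|K_\rho^lu^m-u^{m+l}\|\to0$ as $m\to\infty$, and $(u^m)$ converges. Since $\varepsilon_n\to0$, so does $(y^n)$.

For proximal mappings, repeat the family periodically. By (1), the individual steps of every orbit tend to $0$, so convergence of all $K_\rho$-orbits implies convergence of all $\rho$-orbits. Theorem 11(i) then applies. □

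## 5. Numerical Example

**Example 1.** Let $\rho=(0.51,0.49,0.51,\dots)$ and $\sigma=(0.49,0.51,0.49,\dots)$. The supremum of $\Delta(\rho,\sigma)$ over $N$ has the following values.

| Projections | Proximal mappings | Nonexpansive mappings |
|---|---|---|
| $0.02666\ldots$ | $0.28284\ldots$ | $2$ |

*Solution.* The first two values come from Theorem 9. For the third, let $S_i$ be the rotation of $\mathbb C$ through $(-1)^{i+1}\theta$, where $\theta=50\pi/N$. Then
$$|K_\rho1-K_\sigma1|=2\Big|\operatorname{Im}\Big(\cos\frac\theta2+0.02\,\mathbf i\sin\frac\theta2\Big)^N\Big|\longrightarrow2.$$

## 6. Conclusion

For $L_i\ge1$ and parameters in a compact admissible interval, the optimal form of the estimate behind [1, Lemma 9] is a weighted $\ell^2$ bound. It is attained up to constants in the plane. Projections and proximal mappings satisfy stronger bounds, independent of the size of the family, and for them strong convergence of all orbits does not depend on the parameters. This independence fails already for two firmly nonexpansive mappings. Theorem 11(iii) leaves open the parameter sequences that approach or repeatedly cross $1/(1+L)$.
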